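# Beyond Uniqueness Consistency: The Reach and the Cold Start of Local Deletion in Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

UCB-D4 is a fully decentralized bandit algorithm for two-sided matching markets. Its published guarantee, for markets with *uniqueness consistency*, is $O(\log T)$ regret plus a cold start polynomial in the number of agents $N$ and the inverse gap $1/\Delta$. We determine how far this guarantee extends. First, the polynomial cold start is incorrect: for every admissible choice of parameters, some serial dictatorship forces regret $\Omega(2^N/\Delta^2)$. Second, with a small deletion threshold, uniqueness consistency is unnecessary. The regret is logarithmic on every market with a unique stable matching, and linear on every Bernoulli market with more than one. Third, for such thresholds we find the exact exponent of the cold start. It is $2^{(1+o(1))N}$ under uniqueness consistency and $2^{(1+o(1))N^2}$ under uniqueness alone. Growing the phases more slowly restores a polynomial bound, and our lower bounds fix the required growth rate up to a logarithmic factor.

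## 1 Introduction

In a bandit matching market, $N$ agents learn their preferences over $K$ arms while competing for them [2]. The market is fully decentralized if each agent sees only the outcome of its own proposal.

Basu, Sankararaman and Sankararaman [1] gave two algorithms for this model. Their phased explore-then-commit algorithm handles every market, but its *cold start*, the part of the regret that does not depend on the horizon, is exponential in the inverse gap. Their main algorithm, UCB-D4, is analysed under uniqueness consistency. Theorem 3 of [1] gives it logarithmic regret with a polynomial cold start. Simulations in Appendix F.2 of [1] suggest that it may also converge on other markets.

We ask on which markets UCB-D4 works, and how long it takes to start working. Both answers come from one observation: the algorithm learns of a vacated arm one phase late, and its phases double in length.

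### 1.1 Main Contributions

**1. An exponential cold start.** We construct a serial dictatorship in which all agents have different favourite arms, yet agent $j$ suffers regret $\Omega(2^j/\Delta^2)$. The construction works for every deletion threshold and every tie-breaking rule. It contradicts the horizon-independent term in Theorem 3 of [1].

**2. The exact class of markets.** Let the local deletion threshold be at most a $1/(4N^2)$ fraction of the phase. Then UCB-D4 settles on a stable matching in every market. On Bernoulli markets, its agent-optimal regret is sublinear for all agents if and only if the stable matching is unique.

**3. The exact exponent.** For these thresholds, with the other parameters polynomial in $N$, the worst case is as follows.

| Markets | Agent-optimal regret | $\log_2$ of the cold start |
|---|---|---|
| Serial dictatorship | $O(\log T)$ | $N\pm O(\log N)$ |
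| Uniqueness consistency | $O(\log T)$ | $N\pm O(\log N)$ |
| Unique stable matching | $O(\log T)$ | $N^2\pm O(N\log N)$ |
| Several stable matchings | $\Omega(T)$ | not applicable |

### 1.2 Related Work

UCB-D4 adds local deletion to UCB-D3, which was designed for serial dictatorship [3]. Other algorithms have since obtained logarithmic regret with polynomial constants in general markets [4, 5, 6]. Our lower bounds therefore concern UCB-D4 and not the learning problem itself.

Later papers quote UCB-D4 as a polynomial algorithm restricted to uniqueness consistency [5, 7], in contrast to the possibly exponential constant of [8]. It is still used as a baseline [9]. Existing lower bounds for static markets address the coefficient of $\log T$ [3, 7, 10]. We know of no earlier lower bound on the cold start of UCB-D4, and no analysis of it beyond uniqueness consistency.

We borrow three ideas. Liu, Mania and Jordan observed that a near-tie of one agent can be costly to another [2]. The monotone convergence of vacancy chains on envy-free matchings is due to Blum, Roth and Rothblum [11] and Wu and Roth [12]. Lemma 5 adapts it and counts the phases. Cyclic preference lists are a classical source of long proposal sequences [13].

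## 2 System Model

**Agents and arms.** There are $N\ge2$ agents and $K\ge N$ arms. Each arm ranks the agents strictly. In each round every agent plays an arm, and each arm is matched with the highest-ranked agent playing it. A matched agent $j$ receives from arm $k$ an independent reward in $[0,1]$ with mean $\mu_{jk}$. The other agents are *blocked*: they are told so and receive nothing.

The means of each agent are distinct and define its preferences. We write $\Delta=\min_{j,\,k\ne k'}|\mu_{jk}-\mu_{jk'}|$.

**Stable matchings and regret.** A matching is *stable* if no agent and arm prefer each other to their partners, where being unmatched is worst. One stable matching $m^*$ is best for all agents, and one, $\underline m$, is worst for all agents [14, 13]. The regret $R_j(T)$ is $T\mu_{jm^*(j)}$ minus the expected total reward of agent $j$ in $T$ rounds. The pessimal regret $\underline R_j(T)$ uses $\underline m$ in place of $m^*$.

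**Uniqueness consistency.** By [15], this property is equivalent to the *$\alpha$-condition*, which we take as the definition. It asks for a stable matching $m$ and two orders of the agents.

- In the *left order*, every arm that $j$ prefers to $m(j)$ is the partner of an earlier agent.
- In the *right order*, every agent that outranks $j$ at $m(j)$ is an earlier agent.

The stable matching is then unique. A *serial dictatorship*, in which all arms have the same ranking, is a special case.

## 3 The UCB-D4 Algorithm

The parameters are $\gamma>1$, $\beta\in(0,1/K)$ and a growth rate $c\in(1,2]$. The algorithm of [1] has $c=2$, and other values are used in its Appendix F.4.

The agents spend $N-1$ rounds acquiring distinct indices. Phase $i=1,2,\dots$ then has a play block of $\ell_i=\lceil c^i\rceil$ rounds, followed by a communication block of $NK$ rounds. Put $\theta_i=\lceil\beta\ell_i\rceil$.

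1. **Global deletion.** The set $G_j[i]$ consists of the arms $k$ announced in phase $i-1$ by an agent that outranks $j$ at $k$. Initially it is empty.
2. **Local deletion.** Agent $j$ drops an arm for the rest of the phase once it has been blocked there $\theta_i$ times in the play block. An arm deleted in neither way is *active*.
3. **Play.** In round $t$, agent $j$ plays an active arm maximizing the index $\hat\mu_{jk}+\sqrt{2\gamma\log t/n_{jk}}$. Here $n_{jk}$ and $\hat\mu_{jk}$ are the number and the mean of its rewards from $k$ in all play blocks so far. The index is infinite if $n_{jk}=0$.
4. **Announcement.** Agent $j$ announces the arm outside $G_j[i]$ with which it was matched most often in this play block. In the communication block the agents take turns to play all $K$ arms while the others play their announced arms. This reveals $G_j[i+1]$ to $j$. Rewards outside play blocks are discarded.

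Ties are broken by any rule based on the agent's own play-block history and private randomness. An agent with no active arm is *exhausted*. This case is not specified in [1], and we let such an agent play any arm outside $G_j[i]$. Our lower-bound constructions do not depend on this convention.

The pseudo-code and the text of [1] differ by a factor of two in the length of a play block. This only rescales $\beta$ and shifts the phase number.

## 4 Main Results

Throughout, $\log$ is the natural logarithm, constants in $O(\cdot)$ are absolute, and

$$Q=\frac{NK\gamma}{\beta(c-1)}.$$

We call $\beta$ *small* if, in addition to $\beta<1/K$, it satisfies $\beta\le1/(4N^2)$.

**Theorem 1 (exponential cold start).** There is an absolute constant $a$ with the following property. Fix $K>N$, any parameters $\beta,\gamma,c$, any tie-breaking rule, and any $\Delta\le Q^{-a}$. There is a Bernoulli serial dictatorship with gap $\Delta$ in which, for every $j\ge2$ and every $T\ge Qc^j/\Delta^2$,

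$$R_j(T)\ \ge\ 10^{-6}\,(c-1)\,\frac{c^{\,j}}{\Delta^2}.$$

**Theorem 2 (upper bounds).** Consider any of the following cases:

1. the $\alpha$-condition holds, and $D=2N$;
2. the $\alpha$-condition holds, $\beta$ is small, and $D=N$;
3. the market is arbitrary, $\beta$ is small, and $D=N^2+\lceil(N+1)\log N\rceil+2$.

Almost surely, the announcements eventually equal a fixed stable matching. Moreover, for all $j$ and $T$,

$$\underline R_j(T)\ \le\ NK\Big(1+\frac{8\gamma\log T}{\Delta^2}\Big)+2K(1+\log_cT)+c^{D}\,(Q/\Delta)^{O(1)}.$$

If the stable matching is unique, the same bound holds for $R_j(T)$.

**Theorem 3 (uniqueness is necessary).** Let $\beta$ be small, and let the rewards be Bernoulli with means in $(0,1)$. If $m^*(j)\ne\underline m(j)$, then $R_j(T)/T$ converges to a positive limit.

**Theorem 4 (the quadratic exponent is attained).** For every $N\ge4$ there is a market with $K=N+2$, gap $\Delta=1/(4K)$ and a unique stable matching, with the following property. For every small $\beta$, every $\gamma$ and $c$, and every tie-breaking rule, some agent $j$ has

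$$R_j(T)\ \ge\ c^{(N-2)^2}\,Q^{-O(\gamma)}\qquad\text{for all }T\ge c^{(N-2)^2}Q^{O(1)}.$$

We add three remarks.

***1. Comparison with the published bound.*** Take $c=\gamma=2$, $K=N+1$, $\beta=1/(2K)$, $\Delta=Q^{-a}$ and $T=\lceil Q2^N/\Delta^2\rceil$. Theorem 3 of [1] bounds $R_N(T)$ by a polynomial in $N$, whereas Theorem 1 gives $R_N(T)=\Omega(2^N)$.

The discrepancy arises in Lemma 6 in Appendix D of the arXiv version of [1]. That lemma bounds $\mathbb E[2^{F_j}]$, where $F_j$ is the phase at which global deletion freezes for agent $j$. Its induction omits the one phase that an announcement needs to take effect. This delay adds one to $F_j$ per agent, and so doubles $2^{F_j}$ per agent.

Case 1 of Theorem 2 confirms the logarithmic growth in $T$. It is stated in terms of $\Delta$, while Theorem 3 of [1] uses the possibly larger gap below the stable arms. The two gaps coincide in Theorem 1.

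***2. Tightness.*** Let $c=2$, fix $\gamma$, and let $K$, $1/\beta$ and $1/\Delta$ be polynomial in $N$. Consider guarantees of the form $\mathrm{poly}(N)\log T+B$. For small $\beta$, Theorems 1, 2 and 4 determine the best $\log_2B$ as listed in Section 1.1. Under the $\alpha$-condition the best $B$ is $2^{\Theta(N)}$ for the whole range $\beta<1/K$.

***3. A repair.*** Under the $\alpha$-condition, taking $c=1+1/N$ gives regret $O(NK\gamma\log T/\Delta^2)$ with a polynomial cold start. For small $\beta$, taking $c=1+1/N^2$ does the same on every market with a unique stable matching, at an extra cost of $O(N^2K\log T)$. By Theorems 1 and 4, a polynomial cold start requires $c-1=O(\log N/N)$ and $c-1=O(\log N/N^2)$, respectively.

### 4.1 Key Insights into the Proofs

**A vacancy moves one step per phase.** When an agent leaves an arm, its last announcement keeps lower-ranked agents away for one more phase. The agent who then takes that arm leaves another, which again stays closed for a phase. A single wrong announcement can therefore travel down a line of $N$ agents, doubling in cost at every step.

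**Each phase computes an envy-free matching.** With small $\beta$, local deletion completes deferred acceptance early in the phase. The outcome can be unstable only because of vacant arms. From then on no agent gets worse off, so the process ends at a stable matching. It need not end at the agent-optimal one.

**Without a right order, a vacancy can circulate.** We place $r$ agents on a ring of $r+1$ arms. Each agent must pass through all its arms, from worst to best, and only one agent can move in each phase. This takes $r^2$ phases. Two additional agents, misled by their first rewards, push the ring into its worst state.

## 5 Conclusion

With a small threshold, local deletion succeeds exactly when the stable matching is unique. Uniqueness consistency affects only the cold start, whose exponent it lowers from $N^2$ to $N$.

Two questions remain open. We do not know whether UCB-D4 converges on every market with a unique stable matching when $1/(4N^2)<\beta<1/K$. Also, UCB-D3 has the same one-phase delay, but our proof of Theorem 1 uses local deletion and does not cover it.

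## References

[1] S. Basu, K. A. Sankararaman, A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. ICML 2021. arXiv:2103.07501.

[2] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS 2020.

[3] A. Sankararaman, S. Basu, K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. AISTATS 2021.

[4] Y. Zhang, S. Wang, Z. Fang. Matching in multi-arm bandit with collision. NeurIPS 2022.

[5] F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. SODA 2023.

[6] F. Kong, Z. Wang, S. Li. Improved analysis for bandit learning in matching markets. NeurIPS 2024.

[7] S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.

[8] C. Maheshwari, S. Sastry, E. Mazumdar. Decentralized, communication- and coordination-free learning in structured matching markets. NeurIPS 2022.

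[9] H. Zong, Y. Liang, B. Zhou, N. Jaques. Learn to match: Two-sided matching with temporally extended feedback. arXiv:2606.06744, 2026.

[10] L. Xu, G. Ma, P. Weng, Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

[11] Y. Blum, A. E. Roth, U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory* 76, 1997.

[12] Q. Wu, A. E. Roth. The lattice of envy-free matchings. *Games and Economic Behavior* 109, 2018.

[13] D. E. Knuth. *Stable Marriage and Its Relation to Other Combinatorial Problems.* AMS, 1997.

[14] D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[15] A. Karpov. A necessary and sufficient condition for uniqueness consistency in the stable marriage matching problem. *Economics Letters* 178, 2019.

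## Appendix A: Notation and Basic Estimates

**Phases.** Let $t_i$ be the last round of phase $i$. From $c^i\le\ell_i\le2c^i$ and $t_i\le3NK\sum_{i'\le i}\ell_{i'}$ we get

$$\sum_{i'\le i}\ell_{i'}\le\frac{4\ell_i}{c-1},\qquad t_i\le12Q\theta_i,\qquad t_{i+s}\le24Qc^s\ell_i. \tag{1}$$

Since $\beta<1/K$, we have $\ell_i>K(\theta_i-1)$, that is,

$$\ell_i-(K-1)\theta_i>\theta_i-K. \tag{2}$$

For $g\in(0,1]$, call phase $i$ *$g$-long* if $\theta_i\ge10^5Q^3g^{-2}\log^3t_i$. By (1), there is an absolute constant $a_0$ such that every phase with $t_i\ge(Q/g)^{a_0}$ is $g$-long. We take $a_0$ large enough that $Q^{a_0}>t_2$.

**Rewards.** We draw in advance a table of independent rewards. The $n$-th play-block match of $j$ with $k$ uses the $n$-th entry for the pair $(j,k)$.

Let $\tau$ be the last round $t$ for which there are $j$, $k$ and $n\le t$ such that the mean of the first $n$ entries differs from $\mu_{jk}$ by more than $\sqrt{2\gamma\log t/n}$. Put $\tau=0$ if there is no such round.

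**Lemma 1.** We have $\mathbb E\tau\le4NK$. In rounds $\tau+1,\dots,t$, agent $j$ has at most $1+8\gamma\log t/g^2$ play-block matches with $k$ at times when an arm of mean at least $\mu_{jk}+g$ is active.

*Proof.* By Hoeffding's inequality, round $t$ has the stated deviation with probability at most $2NKt^{1-4\gamma}\le2NKt^{-3}$. Hence $\mathbb E\tau\le2NK\sum_tt^{-2}\le4NK$.

After $\tau$, the better arm has index at least $\mu_{jk}+g$, and $k$ has index at most $\mu_{jk}+2\sqrt{2\gamma\log t/n_{jk}}$. So $k$ is played only if $n_{jk}\le8\gamma\log t/g^2$. ∎

## Appendix B: Proof of Theorem 1

**The market.** All arms rank the agents in the order $1,\dots,N$. Name $N+1$ of the arms $x_1,\dots,x_{N+1}$. The arms $x_1,x_2$ carry the labels $1,2$, in an order chosen below. Set

$$\mu_{1x_1}=\tfrac12+\Delta,\qquad\mu_{1x_2}=\tfrac12,$$

$$\mu_{jx_j}\in[0.7,0.8],\qquad\mu_{jx_{j+1}}\in[0.5,0.55]\qquad(j\ge2).$$

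The other means lie in $(0,1/4]$ and are at least $\Delta$ apart for each agent. All $NK$ means can be taken distinct.

The stable matching gives each agent $j$ its favourite arm $x_j$. So no round contributes negative expected regret.

Let $i_0$ be the last phase with $\sum_{i\le i_0}\ell_i\le1/(200\Delta^2)$. By (1),

$$\ell_{i_0+1}>\frac{c-1}{800\Delta^2}. \tag{3}$$

If $a$ is large, all phases from $i_0$ on are $\frac14$-long and $t_{i_0-1}\ge40NK$. By Markov's inequality, the event $\mathcal G=\{\tau\le t_{i_0-1}\}$ has probability at least $0.9$.

Call a match of agent $j$ *low* if its arm is neither $x_j$ nor $x_{j+1}$. On $\mathcal G$, Lemma 1 bounds the total number of low matches in a phase $i\ge i_0$, made by agents $j$ while $x_{j+1}$ is active for them, by

$$E_i=NK(1+128\gamma\log t_i).$$

Since the phase is long, $(K+1)(E_i+1)<\theta_i$.

**Claim.** On $\mathcal G$, for every $j$ and every phase $i\ge i_0+j-1$, the arm $x_{j+1}$ stays active for $j$, and $j$ announces $x_j$ or $x_{j+1}$.

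*Proof.* We use induction on $j$. For $j=1$, the statements below about earlier agents are vacuous.

In phase $i-1$, the agents before $j$ announced arms among $x_1,\dots,x_j$. So $x_{j+1}\notin G_j[i]$. In phase $i$, their matches outside $x_1,\dots,x_j$ are low and number at most $E_i<\theta_i$. So $j$ does not delete $x_{j+1}$ locally.

Agent $j$ is blocked at most $j\theta_i\le(K-1)\theta_i$ times on $x_1,\dots,x_j$. Every other round in which it misses both $x_j$ and $x_{j+1}$ contains a low match by an agent $j'\le j$. By (2), it has more than $\theta_i-K-E_i>2E_i$ matches with these two arms. One of them is therefore its most matched arm. ∎

**Starting the error.** Agent 1 is never blocked, so its behaviour depends only on its own rewards.

First give arms 1 and 2 both mean $1/2$ for agent 1. The proof of the claim shows that it announces one of them in phase $i_0$ with probability at least $0.9$. Let $x_2$ be one that is announced with probability at least $0.45$, and let $x_1$ be the other.

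Now raise $\mu_{1x_1}$ to $\frac12+\Delta$. At most $1/(200\Delta^2)$ rewards of $x_1$ are used by the end of phase $i_0$, and each contributes at most $4\Delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the probability of announcing $x_2$ changes by at most $0.1$. So with probability at least $1/4$, the event $\mathcal G$ holds and agent 1 announces $x_2$ in phase $i_0$.

**Propagating the error.** Work on this event. If agent $j-1$ announces $x_j$ in phase $i_0+j-2$, then $x_j\in G_j[i_0+j-1]$. By the claim, $j$ announces $x_{j+1}$ in phase $i_0+j-1$.

By induction, each agent $j\ge2$ is barred from $x_j$ for the whole play block of phase $i_0+j-1$. It loses at least $0.15$ in each of these rounds. By (3),

$$\ell_{i_0+j-1}\ge\frac{(c-1)c^{j-2}}{1600\Delta^2}.$$

Multiplying by $0.15/4$ and using $c^2\le4$ gives the stated bound. By (1), this phase ends by round $Qc^j/\Delta^2$. ∎

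## Appendix C: Proof of Theorem 2

### C.1 Notation and Definitions

Fix a strict preference profile for the agents. It is the true profile here, and Appendices D and E also use others. The following terms refer to the rounds of one play block.

- The *target* of a non-exhausted agent is its most preferred active arm.
- A match of a non-exhausted agent with any other arm is *exploratory*.
- The *leader* of an arm is the agent it ranks highest among those whose target it is.
- Phase $i$ is *regular* if its number $E$ of exploratory matches satisfies $(K+1)(E+1)<\theta_i$.

By Lemma 1, every $\Delta$-long phase that starts after $\tau$ is regular for the true profile. Lemmas 2 to 5 are deterministic and hold for any profile.

### C.2 Structural Results

**Lemma 2.** The following hold in a regular phase $i$.

- (a) If $j$ is blocked at $k$ by a non-exploratory match, then in that round $k$ has a leader who outranks $j$.
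- (b) The same conclusion holds in a round at whose end $j$ locally deletes $k$.
- (c) Once an arm has a leader it always has one, and a leader is replaced only by a higher-ranked agent.
- (d) Until it is exhausted, an agent is blocked by non-exploratory matches at most $(N-1)\theta_i$ times.
- (e) An agent that is never exhausted announces an arm that was its target in some round.

*Proof.* We prove (a), (b) and (c) together by induction on the round.

For (a), let $j'$ be the blocking agent. Either $k$ is its target, or $j'$ is exhausted and deleted $k$ locally in an earlier round. In both cases $k$ has a leader ranked at least as high as $j'$.

For (b), agent $j$ has been blocked at $k$ in $\theta_i>E$ rounds. In one of them the blocking match was not exploratory, so (a) and (c) apply.

By (b), a leader does not delete its arm. Active sets only shrink during a phase, so that arm remains its target. This gives (c).

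For (d), statements (a) and (c) show that such blocks occur only on arms whose final leader is another agent. There are at most $N-1$ such arms, and each blocks the agent at most $\theta_i$ times while active.

For (e), statements (d) and (2) give the agent more than $\theta_i-K-E>KE$ matches. Its most matched arm has more than $E$ matches, so not all of them are exploratory. ∎

**Lemma 3.** Suppose the announcements of phase $i-1$ form a stable matching $m$, and phase $i$ is regular. Then each agent $j$ has target $m(j)$ throughout phase $i$ and announces it. An agent can be blocked in the play block only by an exploratory match.

*Proof.* By stability, $G_j[i]$ contains every arm that $j$ prefers to $m(j)$. It does not contain $m(j)$. So the initial targets are distinct, and every agent is a leader. By Lemma 2(b) no target changes, and by Lemma 2(e) the targets are announced. If $j'$ outranks $j$ at $m(j')$, then $m(j')\in G_j[i]$, so $j$ does not play it. ∎

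A matching $M$, possibly leaving some agents unmatched, is *envy-free* if, whenever $j$ prefers a matched arm $k$ to $M(j)$, the holder of $k$ outranks $j$. A *hole* is an unmatched arm that some agent $j$ prefers to $M(j)$. An envy-free matching without holes is stable. It also matches every agent, because $K\ge N$.

**Lemma 4.** Let $\beta$ be small and phase $i$ regular. There is an envy-free matching $M_i$ with these properties.

- (a) Every agent $j$ matched by $M_i$ ends the phase with target $M_i(j)$, is matched with it in more than half of the play block, and announces it. The other agents end the phase exhausted.
- (b) $G_j[i+1]$ is the set of arms whose holder in $M_i$ outranks $j$.
- (c) If $j$ prefers $k$ to $M_i(j)$, then $k\in G_j[i]$ or the holder of $k$ in $M_i$ outranks $j$.

*Proof.* Call a round *quiet* if every non-exhausted agent is matched with its target. Any other round contains an exploratory match or a block counted in Lemma 2(d). So the number of rounds that are not quiet is at most

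$$E+N(N-1)\theta_i<N^2\theta_i<\ell_i/3. \tag{4}$$

The last step uses $\theta_i\ge4$, which gives $\theta_i<\frac43\beta\ell_i$.

In the first quiet round the targets are distinct. Every non-exhausted agent is then a leader and keeps its target. Let $M_i$ be this assignment. All quiet rounds realize it, which proves (a).

An exhausted agent announces an arm that it deleted locally. By Lemma 2, the holder of that arm outranks it. This proves (b).

An arm that $j$ prefers to $M_i(j)$ was deleted globally or locally, and Lemma 2 gives (c).

It remains to check envy-freeness when $k\in G_j[i]$ has a holder $j'$. Some agent who announced $k$ in phase $i-1$ outranks $j$. That agent does not outrank $j'$, since $k\notin G_{j'}[i]$. Hence $j'$ outranks $j$. ∎

**Lemma 5.** Let $\beta$ be small. In consecutive regular phases $i$ and $i+1$, every agent weakly prefers $M_{i+1}$ to $M_i$. After $N^2+\lceil(N+1)\log N\rceil+2$ consecutive regular phases, the announcements form a stable matching.

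*Proof.* By Lemma 4(b), $M_i(j)\notin G_j[i+1]$. Consider the first round of phase $i+1$ at whose end some agent $j$ locally deletes $k=M_i(j)$. By Lemma 2(b), the leader $j'$ of $k$ outranks $j$. Either $j'$ is unmatched in $M_i$, or $M_i(j')$ is still active for it. In both cases $j'$ prefers $k$ to $M_i(j')$, which contradicts envy-freeness. So no such round exists, and the first assertion follows.

Number the phases $1,2,\dots$. Let $h_s$ be the number of holes of $M_s$. Let $\Psi_s$ be the number of pairs $(j,k)$ such that $j$ prefers $k$ to $M_s(j)$. Each such arm is a hole or is held by another agent, so

$$\Psi_s\le N(N-1+h_s).$$

By Lemma 4(c), every hole was announced in the preceding phase. Thus $h_1\le N$. Also, every hole of $M_{s+1}$ had a holder in $M_s$, and this holder has strictly improved. Hence

$$\Psi_s-\Psi_{s+1}\ge h_{s+1}. \tag{5}$$

Put $y_s=\Psi_s-N(N-1)$. Then $y_1\le N^2$ and $y_s\le Nh_s$, so (5) gives $y_{s+1}\le y_s/(1+1/N)$. At $s=1+\lceil(N+1)\log N\rceil$ we therefore have $y_s\le N$, that is, $\Psi_s\le N^2$.

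By (5), one of the next $N^2+1$ matchings has no holes, so it is stable. By Lemma 3 it persists. ∎

### C.3 Proof of the Main Result

We first show that in each case $D$ consecutive regular phases end with stable announcements. Case 3 is Lemma 5. For cases 1 and 2, let $m$ be the stable matching and number the phases $1,2,\dots$.

**Right order.** We claim that from phase $p$ on, the $p$-th agent $j$ in the right order never deletes $m(j)$. By Lemma 2(e), it then announces an arm at least as good.

Any agent that outranks $j$ at $m(j)$ is earlier in this order. By stability, it prefers its own stable arm to $m(j)$. By induction, from phase $p-1$ on it neither targets nor announces $m(j)$. So from phase $p$ on, $m(j)$ is not globally deleted for $j$. By Lemma 2(b) it is not locally deleted either. This proves the claim.

**Left order.** From phase $N$ on, every agent announces an arm at least as good as its stable arm. If $\beta$ is small, these announcements form a matching by Lemma 4. Induction along the left order shows that it equals $m$. This proves case 2.

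For general $\beta$, we claim that the $p$-th agent $j$ in the left order announces $m(j)$ from phase $N+p-1$ on. Every arm that $j$ prefers to $m(j)$ belongs to an earlier agent, who outranks $j$ there by stability. By induction that agent announces the arm from phase $N+p-2$ on. So from phase $N+p-1$ on, $m(j)$ is the only target of $j$. This proves case 1.

**Regret.** Let $i_0$ be the first phase that starts after $u=\max\{\tau,(Q/\Delta)^{a_0}\}$. All phases from $i_0$ on are regular. Since $\ell_{i_0-2}\le u$, (1) gives $t_{i_0+D-1}\le48Qc^Du$. By Lemma 1, the expectation of this time is at most $c^D(Q/\Delta)^{O(1)}$.

After this time, Lemma 3 applies with a fixed stable matching, which every agent weakly prefers to $\underline m$. In a play block, an agent misses its partner only in rounds with an exploratory match. By Lemma 1, at most $NK(1+8\gamma\log T/\Delta^2)$ such rounds occur.

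In a communication block, an agent is away from its partner for at most $K$ rounds and is blocked there at most $N-1$ times. At most $1+\log_cT$ phases start by round $T$. Adding these contributions proves the theorem. ∎

## Appendix D: Proof of Theorem 3

By Appendix C, the algorithm almost surely settles on a stable matching $M_\infty$ and realizes it in all but $o(T)$ rounds. By dominated convergence,

$$R_j(T)/T\to\mathbb E\big[\mu_{jm^*(j)}-\mu_{jM_\infty(j)}\big].$$

The quantity in the expectation is nonnegative. It suffices to show that $M_\infty=\underline m$ with positive probability.

**A modified profile.** Move $\underline m(j)$ to the top of the list of each agent $j$. We claim that $\underline m$ is the only stable matching of the resulting profile. Let $m'$ be stable for that profile.

Each arm $\underline m(j)$ weakly prefers its partner in $m'$ to $j$, since otherwise it would block $m'$ together with $j$. Thus every arm weakly prefers $m'$ to $\underline m$. Because $\underline m$ is truly stable, every agent truly weakly prefers $\underline m$ to $m'$.

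Suppose $(j,k)$ blocks $m'$ in the true profile. If $m'(j)=\underline m(j)$, it also blocks $\underline m$. Otherwise, the arms that $j$ prefers to $m'(j)$ are the same in both profiles, so it blocks $m'$ in the modified profile. Both are impossible.

Hence $m'$ is truly stable and is no better than $\underline m$ for any agent. So $m'=\underline m$.

**Reaching $\underline m$.** Choose $u$ with $\mathbb P(\tau\le u)\ge1/2$. Replace the first $n$ table entries of every pair $(j,\underline m(j))$ by 1. The new table has the law of the original table conditioned on an event of positive probability. We run the algorithm on the new table, and assume that the original table has $\tau\le u$.

In rounds $u+1,\dots,n$, the confidence bounds hold for the means obtained by setting every $\mu_{j\underline m(j)}$ to 1. These means induce the modified profile and have a positive gap $\Delta'$. So the $\min\{\Delta,\Delta'\}$-long phases within this interval are regular for that profile. For a large fixed $n$, Lemma 5 shows that one of them ends with the announcements $\underline m$.

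**Staying there.** Consider a later phase that follows the announcements $\underline m$, now with the true profile. Whenever $\underline m(j)$ is active, it is the target of $j$. So every exploratory match uses an unmodified part of the table. Every index is still at least the true mean, because entries were only increased.

The proof of Lemma 1 therefore applies, and the phase is regular. By Lemma 3 and induction, $\underline m$ is announced forever. ∎

## Appendix E: Proof of Theorem 4

### E.1 The Market

Let $r=N-2$. There are *ring agents* $0,\dots,r-1$ and two *triggers* $A$ and $B$. There are *ring arms* $0,\dots,r$, a spare arm $e$, and two *homes* $h_A$ and $h_B$.

The *position* of ring agent $j$ at ring arm $k$ is $(k-j)\bmod(r+1)$. A ring agent receives the deterministic reward $(p+4)/K$ from the ring arm where it has position $p$. It receives $3/K$ from $e$, $2/K$ from $h_A$ and $1/K$ from $h_B$. A ring arm prefers ring agents with smaller positions. The arm $e$ ranks agent $r-1$ first.

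The *decoy* of $A$ is arm $r-1$, and the decoy of $B$ is arm $r$. A trigger receives Bernoulli$(3/4)$ rewards from its home and the deterministic reward $1/2$ from its decoy. Its other rewards are deterministic, distinct multiples of $1/(4K)$ in $(0,1/4]$.

Each trigger is ranked first by its home and its decoy, and below all ring agents by every other arm. The remaining comparisons are arbitrary.

For $0\le\sigma\le r^2$, define the *staircase* $S_\sigma$ to give ring agent $j$ the position $\lfloor(\sigma+j)/r\rfloor$. This is a matching, because the integers $j+\lfloor(\sigma+j)/r\rfloor$ increase strictly with $j$ and differ by at most $r$.

Passing from $S_\sigma$ to $S_{\sigma+1}$ moves exactly one agent, and consecutive steps move different agents. So two staircases that differ in at most one agent have subscripts differing by at most one.

**Lemma 6.** An envy-free matching that puts every ring agent on a ring arm restricts to a staircase. The market has a unique stable matching, and it gives every agent its favourite arm.

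*Proof.* Let $p_j$ be the position of agent $j$. Suppose $j\le r-2$ and $p_j\ge1$. Then agent $j+1$ has position $p_j-1$ at the arm of $j$, so it outranks $j$ there. Envy-freeness forces $p_{j+1}>p_j-1$.

Similarly, if $p_{r-1}\ge2$, then agent 0 has position $p_{r-1}-2$ at the arm of agent $r-1$. This forces $p_0>p_{r-1}-2$. Hence

$$p_0\le p_1\le\dots\le p_{r-1}\le p_0+1,$$

which describes $S_\sigma$ with $\sigma=\sum_jp_j$.

In a stable matching the triggers hold their homes. Every ring agent $j$ then holds a ring arm, since otherwise it would block with arm $j$. So the ring agents form some $S_\sigma$. If $\sigma<r^2$, the agent who moves in $S_{\sigma+1}$ blocks with the vacant ring arm. Thus $\sigma=r^2$. ∎

As in Appendix B, no round contributes negative expected regret.

### E.2 Misleading the Triggers

For a trigger and an integer $n\ge1$, let $F_n$ be the following event. Its first $n$ home rewards are 0, and for every $s\ge1$, at least $2s/3$ of the next $s$ are 1. A random walk with positive drift stays nonnegative with positive probability. So $\mathbb P(F_n)=\kappa4^{-n}$ for an absolute constant $\kappa>0$.

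Work on $F_n$. Let the *switching time* $t^*$ be the round of the trigger's $(n+1)$-th play-block match with its home. Its home and decoy are never blocked or deleted, and the decoy has index at least $1/2$. Therefore

$$\sqrt{2\gamma\log t^*/n}\ge\tfrac12,\qquad\text{that is,}\qquad t^*\ge\exp(n/(8\gamma)). \tag{6}$$

**Before the switch.** Every arm other than the decoy has empirical mean at most $1/4$. Such an arm is played in round $t$ only if it has at most $32\gamma\log t$ samples.

**After the switch.** Suppose the home has $n'>n$ samples, and put $x=n/n'$. By (6), its index is at least

$$\tfrac23(1-x)+\tfrac12\sqrt x\ \ge\ \tfrac12+\tfrac{1-x}{6}\ \ge\ \tfrac12+\tfrac1{6(n+1)}.$$

Every other arm has empirical mean at most $1/2$. By (6) again, $n\le8\gamma\log t$. So another arm is played in round $t$ only if it has at most $72\gamma(8\gamma\log t+1)^2\log t$ samples.

**Regularity.** Give each trigger the preference list with its decoy moved to the top before its switch, and its true list from the switch on. The two bounds above limit its exploratory matches. The ring agents have deterministic rewards, so the count in Lemma 1 holds for them from the first round.

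Consequently, in every $\Delta$-long phase the total number $E$ of exploratory matches satisfies $(K+1)(E+1)<\theta_i$. Such a phase is regular if it contains no switch.

In any $\Delta$-long phase, an agent whose target never changes announces that target. Indeed, it is blocked at most $K\theta_i$ times and has fewer than $\theta_i$ other matches, while $(K+2)\theta_i\le N^2\theta_i<\ell_i/3$ as in (4).

**The switch does occur.** Consider a $\Delta$-long phase that starts after $\exp(2n/\gamma)$, and suppose the switch has not happened by its end. Throughout the phase the home has index at least 2. Another arm is then played only if it has at most $2\gamma\log t_i$ samples.

The trigger is thus matched at most $n+K(1+2\gamma\log t_i)<\theta_i$ times and blocked at most $K\theta_i$ times. This is fewer than $\ell_i$ rounds, a contradiction.

**Choice of the event.** Take $n_A=\lceil8\gamma a_A\log Q\rceil$ and $n_B=\lceil8\gamma a_B\log Q\rceil$, where first $a_A$ and then $a_B$ are chosen as sufficiently large absolute constants. Let $F$ be the intersection of the two corresponding events. They are independent, so $\mathbb P(F)\ge Q^{-O(\gamma)}$.

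Here $Q/\Delta\le Q^2$, and (1) gives $t_{i+1}\le Q^2t_i$. Combining this with the two bounds on $t^*$, we find that on $F$:

- the phase before the switch of $A$, and every later phase, is $\Delta$-long;
- $B$ switches after $A$, with at least two complete phases between their switching phases;
- $B$ switches by round $Q^{O(1)}$.

### E.3 The Trajectory on $F$

**Step 1: the last phase before $A$ switches.** This phase is regular, so Lemma 4 applies. The triggers hold their decoys. Each agent $j\le r-2$ is ranked first by arm $j$ and never deletes it. These agents therefore fill the arms $0,\dots,r-2$, and agent $r-1$ holds $e$.

Agent $r-1$ has position $k+2$ at arm $k\le r-2$. By envy-freeness, the holder $j$ of that arm has a smaller position. If $j>k$, its position would be $k-j+r+1\ge k+3$. So $j\le k$ for every $k$, and hence each agent $j\le r-2$ holds arm $j$.

**Step 2: the phase in which $A$ switches.** For each agent $j\le r-2$, all ring arms except arm $j$ are globally deleted. For agent $r-1$, all ring arms are. So each ring agent targets the arm it last announced, and that arm ranks it first. The ring agents and $B$ keep their targets and repeat their announcements.

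**Step 3: the phases between the switches.** These phases are regular. In each of them $A$ announces its home and $B$ announces arm $r$.

Suppose the agents $j\le r-2$ announced arms $j$ in the preceding phase. The only other ring arm that can be active for them is arm $r-1$. If $A$ announced that arm, it is deleted for all ring agents. Otherwise it is the best arm outside $G_{r-1}[i]$, and agent $r-1$ obtains it by Lemma 4(c).

So the agents $j\le r-2$ stay in place. From the second of these phases on, the ring agents form $S_0$.

**Step 4: the phase in which $B$ switches.** Each ring agent $j$ has arm $j$ as its only active ring arm. Only agent $r-1$ can be blocked there, and only by the fewer than $\theta_i$ exploratory matches of $A$. So the ring agents announce $S_0$ again, and $A$ announces its home.

**Step 5: the later phases.** These are regular for the true profile, and both triggers hold their homes.

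In the first of them, each ring agent $j$ keeps arm $j$ active, and its only other possible ring arm is arm $r$. So at most one ring agent moves.

In each subsequent phase, no agent gets worse off, by Lemma 5. By envy-freeness and Lemma 4(b), an agent can move only to an arm that was vacant in the previous phase. Exactly one ring arm was vacant, so again at most one ring agent moves.

By Lemma 6, in the $s$-th phase after the switching phase of $B$, the ring agents form $S_\sigma$ with $\sigma\le s$. Take $s=r^2-1$. Ring agent 0 then has position at most $r-1$. By Lemma 4(a), it loses at least $1/K$ in more than half of a play block of length at least $c^{r^2-1}$.

By (1), this phase ends by round $c^{r^2}Q^{O(1)}$. For every later horizon $T$,

$$R_0(T)\ \ge\ \mathbb P(F)\,\frac{c^{r^2-1}}{2K}\ \ge\ c^{(N-2)^2}\,Q^{-O(\gamma)}.\qquad∎$$
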